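\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cG{\mathcal G}
\def\cW{\mathcal W}
\def\cE{\mathcal E}
\def\cS{\mathcal S}
\def\cK{\mathcal K}
\def\ep{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title[Sharp moment growth under nilpotent fractional noise]{Sharp Moment Growth for Partially Observed Stochastic Systems with Nilpotent Linear Fractional Noise, $H<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
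We study controlled systems driven by a Brownian motion and, linearly, by a fractional Brownian motion with $H<1/2$. The matrices of the fractional term are constant and generate a nilpotent Lie algebra, and $H>1/4$ unless they commute. We determine the worst growth of the moments of the state over Lipschitz coefficients and bounded controls. If the joint eigenvalues of the matrices have at least two real parts, it is $\log\|X_T\|_p\sim Kp^{1/(2H)}(\log p)^{1-1/(2H)}$, and we identify $K$. Otherwise it is $\log\|X_T\|_p\asymp p^{k/(1+2H(k-1))}$, where $k$ is the index of the nilpotent parts. For every such family of matrices we construct a linear system in which no control based on a noisy observation with bounded drift can beat this rate, although a state feedback achieves $O(p)$. We also obtain the tails of that system and the optimal growth of the constant in the first spike variation estimate.
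\end{abstract}

\maketitle

\section{Introduction and problem formulation}

Fix $T>0$, $H\in(0,1/2)$ and a filtered probability space $(\Omega,\mathcal F,(\cG_t),\PP)$ satisfying the usual conditions. It carries a standard $(\cG_t)$-Brownian motion $(W,\tilde W)$ and two independent standard fractional Brownian motions $B=(B^1,\dots,B^m)$ and $\tilde B$ of Hurst parameter $H$. We include $B$ and $\tilde B$ in $\cG_0$. The norm of $L^p(\PP)$ is $\|\cdot\|_p$, and $|\cdot|$ is the Euclidean or the operator norm.

Zheng and Hu \cite{ZH} consider the state equation in $\RR^d$
\begin{equation}\label{state}
dX_t=\sum_{j=1}^mA_jX_t\,dB^j_t+b(t,X_t,u_t)\,dt+\sum_r\sigma_r(t,X_t,u_t)\,dW^r_t,\quad X_0=x,
\end{equation}
where the control $u$ is based on the observation
\begin{equation}\label{obs}
d\xi_t=h(t,X_t,u_t)\,dt+\sum_jC_j\xi_t\,d\tilde B^j_t+D(t)\,d\tilde W_t,\quad \xi_0=0.
\end{equation}
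We work under the following assumptions.
\begin{enumerate}
\item[\bf(H1)] The $A_j$ are constant real matrices that generate a nilpotent Lie algebra. Either they commute, or $H>1/4$.
\item[\bf(H2)] The functions $b,\sigma_r$ are measurable and uniformly Lipschitz in $x$, and $|b|+\sum_r|\sigma_r|\le L(1+|x|+|u|)$.
\item[\bf(H3)] The functions $h$, $D$ and $D^{-1}$ are bounded and measurable, and the $C_j$ satisfy the conditions in (H1).
\end{enumerate}
The fractional terms are removed in \cite{ZH} by the solutions of
\[
d\Gamma_t=-\sum_j\Gamma_tA_j\,dB^j_t,\qquad d\Lambda_t=-\sum_j\Lambda_tC_j\,d\tilde B^j_t,\qquad \Gamma_0=I,\ \Lambda_0=I.
\]
We take the resulting It\^o equations as the definition of \eqref{state} and \eqref{obs}:
\begin{equation}\label{transf}
d(\Gamma_tX_t)=\Gamma_t\Big(b\,dt+\sum_r\sigma_r\,dW^r_t\Big),\qquad d(\Lambda_t\xi_t)=\Lambda_t\big(h\,dt+D\,d\tilde W_t\big).
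\end{equation}

The maximum principle of \cite{ZH} rests on moment estimates of all orders. For $1/3<H<1/2$ these are stated with the fractional path frozen \cite[Theorem 6.6 and Lemma 7.5]{ZH}. We ask whether such estimates can be integrated over that path, and what the best constants then are.

Under (H1) the matrices $\Gamma_t^{\pm1}$ have log-normal moments, that is, $\log\|\Gamma_t^{\pm1}\|_p=O(p)$. So does the solution of a classical It\^o equation with Lipschitz coefficients. In dimension one, the setting of Buckdahn and Jing \cite{BJ}, the state inherits this bound. We shall see that it can already fail for $d=2$ and $m=1$.

The answer depends on two invariants. By the structure theory of nilpotent linear Lie algebras \cite[Chapter II]{J}, $\mathbb C^d$ is a direct sum of nonzero invariant subspaces $V_\lambda$, indexed by the joint eigenvalues $\lambda\in\mathbb C^m$, and
\begin{equation}\label{jordan}
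A_j=S_j+N_j,\qquad S_j=\lambda_jI\ \text{ on }V_\lambda .
\end{equation}
The $N_j$ are strictly triangular in a common basis. Let $\cW\subset\RR^m$ be the set of the vectors $\operatorname{Re}\lambda$, which we call the real weights. Let $k\ge1$ be the least integer such that every product of $k$ of the $N_j$ vanishes. For $m=1$, these are the set of real parts of the eigenvalues and the size of the largest Jordan block. Put
\begin{equation}\label{psi}
\psi(p)=\begin{cases}
p^{\frac1{2H}}(\log p)^{1-\frac1{2H}}&\text{if $\cW$ has at least two points (Case I)},\\[1mm]
p^{\frac{k}{1+2H(k-1)}}&\text{if $\cW$ has one point (Case II)}.
\end{cases}
\end{equation}
In Case I we also put
\begin{equation}\label{K}
K=\tfrac T2\,(2Hv)^{1/(2H)},
\end{equation}
where $v=v(\cW,H)\in(0,\infty)$ is given by the variational formula \eqref{v}. If $\cW$ lies on a line, in particular if $m=1$, then
\[
v=(1-2^{1+2H})\,\zeta(-2H)\,(\diam\cW)^2,
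\]
where $\zeta$ is the Riemann zeta function.

Under (H1)--(H2), every bounded control satisfies
\[
\log\big\|\sup_{t\le T}|X_t|\big\|_p\le\begin{cases}(K+o(1))\,\psi(p)&\text{in Case I},\\ C\psi(p)&\text{in Case II}\end{cases}
\]
as $p\to\infty$ (Theorem \ref{upper}). Our main result, Theorem \ref{main}, shows that this cannot be improved for any family satisfying (H1). It gives a linear system, with unconstrained controls in the drift and in the diffusion, for which under (H3) the infimum of $\|X_T\|_p$ over observation-based controls grows at exactly this rate. In Case I the constant is again $K$. For this system and a bounded admissible control, $-\log\PP(\log|X_T|>y)$ is of order
\[
y^{1+2H}(\log y)^{1-2H}\ \text{ in Case I},\qquad y^{1+2H+\frac{1-2H}k}\ \text{ in Case II}.
\]
So the log-normal bound holds for all coefficients satisfying (H2) only in Case II with $k=1$. These are worst-case statements, and particular coefficients may behave better. We do not treat time-dependent $A_j$, which \cite{ZH} allows, and we do not prove a new maximum principle.

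We now compare this with earlier work. For $H>1/4$, the estimate of Cass, Litterer and Lyons \cite{CLL}, with the refinements in \cite{FR,FGGR}, gives the tail exponent $1+2H$ for the logarithm of a Jacobian or of the solution of a linear rough equation. In terms of moments this is $\log\|\cdot\|_p=O(p^{1/(2H)})$. Our upper bound is of strictly smaller order, and our lower bound says exactly how much nilpotency can gain. In Case I the gain is only a power of $\log p$, even for commuting matrices. Finiteness of moments for mixed equations with bounded smooth coefficients and $H>1/4$ is proved in \cite{VZ}.

The closest lower bounds that we know are those of Boedihardjo and Geng \cite{BG} and of Boedihardjo, Geng and Wang \cite{BGW}. They show that the exponent $1+2H$ is attained by the tails of solutions with bounded, noncommuting fractional vector fields. The Cameron--Martin shift by a rapidly repeated loop, which we use in Case II, is the mechanism of their results. Here the fractional fields may commute, and the heavy tails come from their interaction with the Brownian term. This produces the logarithmic correction and the exponents indexed by $k$.

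Our upper bound iterates the Burkholder--Davis--Gundy (BDG) inequality, as is customary in the study of intermittency \cite{FK}. A variance bound of order $n^{1-2H}$ along a path with $n$ jumps appears in Kalbasi and Mountford \cite{KM}. We need its sharp constant.

The paper proceeds as follows. Section 2 contains the Gaussian tools, and Section 3 describes the transformation. Sections 4 and 5 prove the upper and the lower bound. Section 6 treats the partially observed problem. Two computations are given in the appendix. Throughout, $c,C>0$ are constants that do not depend on $p$, $q$ or the partitions considered.

\section{Preliminary}

\subsection{Two Gaussian inequalities}
For a step function $f:\RR\to\RR^m$ with compact support in $[0,\infty)$, write $B(f)=\int f\cdot dB$. Then
\begin{equation}\label{var}
\Var B(f)=\frac{H(1-2H)}2\iint_{\RR^2}\frac{|f(s)-f(t)|^2}{|s-t|^{2-2H}}\,ds\,dt=c\int_\RR|\hat f(\omega)|^2|\omega|^{1-2H}d\omega .
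\end{equation}
The first identity is checked on indicators of intervals and extends by polarization. The second follows from Plancherel's theorem.

\begin{lemma}\label{dec}
Let $I_1,\dots,I_n$ be bounded intervals with disjoint interiors, and let $F_i\ge0$ be a measurable function of the increments of $B$ in $I_i$. Then $\|\prod_iF_i\|_q\le\prod_i\|F_i\|_{2q}$ for all $q\ge1$.
\end{lemma}

\begin{proof}
Let $f=\sum_if_i$, where $f_i$ is a step function supported in $I_i$. For almost every $(s,t)$, at most two of the differences $f_i(s)-f_i(t)$ are nonzero. Hence \eqref{var} gives $\Var B(f)\le2\sum_i\Var B(f_i)$.

We use the following case of \cite[Theorem 1(i)]{CDP}. If the covariance matrix of a centered Gaussian vector with blocks $\mathbf X_1,\dots,\mathbf X_n$ is at most twice its block diagonal part, then $\EE\prod_i\phi_i(\mathbf X_i)\le\prod_i\|\phi_i(\mathbf X_i)\|_2$ for all measurable $\phi_i\ge0$. Applied to $F_i^q$, this proves the lemma when each $F_i$ depends on finitely many increments. Martingale convergence extends it to bounded $F_i$, and monotone convergence to all $F_i$.
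\end{proof}

\begin{lemma}\label{cm}
Let $g:[0,T]\to\RR^m$ be Lipschitz with $g(0)=g(T)=0$. For every measurable $F\ge0$ on paths over $[0,T]$ and every $p\ge2$,
\[
\EE F(B+g)\le\|F(B)\|_p\exp\Big(\frac Cp\,\|g\|_{L^2}^{1-2H}\|\dot g\|_{L^2}^{1+2H}\Big).
\]
\end{lemma}

\begin{proof}
Extend $g$ by zero. By \eqref{var} and the Cauchy--Schwarz inequality,
\[
\Big|\int f\cdot\dot g\,dt\Big|^2\le C\Var B(f)\int|\hat g(\omega)|^2|\omega|^{1+2H}d\omega
\]
for all step functions $f$. So $g$ belongs to the Cameron--Martin space $\mathcal H$ of $B$, and H\"older's inequality gives $\|g\|^2_{\mathcal H}\le C\|g\|_{L^2}^{1-2H}\|\dot g\|_{L^2}^{1+2H}$. The Cameron--Martin density has norm $\exp(\|g\|_{\mathcal H}^2/(2(p-1)))$ in $L^{p/(p-1)}$. Another use of H\"older's inequality ends the proof.
\end{proof}

\subsection{The switching constant}
For a step function $f$ on $[0,1]$, let $\cE(f)$ be the middle expression in \eqref{var} with the integral restricted to $[0,1]^2$. If $f$ is extended by zero, the remaining part equals $H\int_0^1|f(t)|^2(t^{2H-1}+(1-t)^{2H-1})\,dt$. Therefore
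\begin{equation}\label{EV}
\cE(f)\le\Var B(f)\le\cE(f)+\sup|f|^2 .
\end{equation}
Let $\cS_n$ be the set of functions $f:[0,1]\to\cW$ that are constant on each interval of some partition into $n$ intervals. Define
\begin{equation}\label{v}
v=\sup_{n\ge1}\ \sup_{f\in\cS_n}\ n^{2H-1}\cE(f).
\end{equation}
Thus $v=0$ in Case II. Let $\rad\cW$ be the radius of the smallest ball containing $\cW$, and let $\eta_H=(1-2^{1+2H})\zeta(-2H)>0$.

\begin{proposition}\label{switch}
We have $\eta_H(\diam\cW)^2\le v\le4\eta_H(\rad\cW)^2$. In particular, $v=\eta_H(\diam\cW)^2$ if $\cW$ lies on a line or has a center of symmetry.
\end{proposition}

The proof is in the appendix. For two weights, the proposition says that equally spaced switches are asymptotically optimal. Results of this kind for nonlocal perimeters are known by reflection positivity, see \cite{GR} and the references there. We give a direct argument that covers vector values.

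\section{The transformation and its estimates}

Put $G_{t,s}=\Gamma_t^{-1}\Gamma_s$ and $B_{s,t}=B_t-B_s$. For a path $\gamma$ on an interval, let
\[
\Pi_r(\gamma)=\sum_{j_1,\dots,j_r}N_{j_r}\cdots N_{j_1}\int_{t_1<\dots<t_r}d\gamma^{j_1}_{t_1}\cdots d\gamma^{j_r}_{t_r},\qquad\Pi_0=I .
\]
The $S_j$ commute with all the matrices in \eqref{jordan}. Hence, for $s\le t$,
\begin{equation}\label{G}
G_{t,s}=\exp\Big(\sum_jS_jB^j_{s,t}\Big)U_{t,s},\qquad U_{t,s}=\sum_{r=0}^{k-1}\Pi_r(B|_{[s,t]}).
\end{equation}

If the $A_j$ commute, then $\Pi_r(B|_{[s,t]})=(\sum_jN_jB^j_{s,t})^r/r!$, so \eqref{G} makes sense for every $H$. In this case let $R_{s,t}$ be the oscillation of $B$ on $[s,t]$. Otherwise the integrals are those of the canonical rough path over $B$ \cite{CQ}, and $R_{s,t}$ is its homogeneous $\nu$-variation norm on $[s,t]$, for a fixed $\nu\in(1/H,4)$. In both cases \eqref{G} is the limit of the dyadic approximations used in \cite{ZH}.

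We use the following standard facts \cite[Chapters 9 and 15]{FV}.
\begin{enumerate}
\item[(a)] $R_{s,t}$ and $G_{t,s}$ are functions of the increments of $B$ in $[s,t]$. The variable $R_{s,t}$ increases with the interval and has the law of $(t-s)^HR_{0,1}$. Moreover $\EE\exp(cR_{0,1}^2)<\infty$.
\item[(b)] The iterated integrals of order $r$ of $B|_{[s,t]}$ and of its time reversal are bounded by $C_rR_{s,t}^r$. Hence $|U_{t,s}^{\pm1}|\le C(1+R_{s,t})^{k-1}$. In the commuting case we only use this last bound, which is immediate.
\item[(c)] For $H>1/4$ and Lipschitz $g$, the rough path over $B+g$ is almost surely the translate by $g$ of the one over $B$. Translation by a fixed Lipschitz path and the iterated integrals of all orders are continuous in $\nu$-variation.
\end{enumerate}

The spectral radius of $G_{t,s}$ is $\max_{\alpha\in\cW}e^{\alpha\cdot B_{s,t}}$. Together with (b), this gives
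\begin{equation}\label{Gb}
\max_{\alpha\in\cW}e^{\alpha\cdot B_{s,t}}\le|G_{t,s}|\le C(1+R_{s,t})^{k-1}\max_{\alpha\in\cW}e^{\alpha\cdot B_{s,t}}.
\end{equation}
Let $\kappa_{s,t}=\sup_{s\le r\le t}\max(|G_{r,s}|,|G_{r,s}^{-1}|)$. By (a) and (b), for $q\ge1$,
\begin{equation}\label{kappa}
1\le\kappa_{s,t}\le Ce^{CR_{s,t}},\qquad\|\kappa_{s,t}\|_q\le C\exp\big(Cq(t-s)^{2H}\big).
\end{equation}

\begin{lemma}\label{shift}
Let $\gamma:[0,1]\to\RR^m$ be Lipschitz with $\Pi_{k-1}(\gamma)\ne0$. There are $c,\mu_0>0$ with the following property. If $\mu\ge\mu_0$ and $g$ is a Lipschitz path with $g(r)=\mu\gamma(\frac{r-s}{t-s})$ on $[s,t]$, then
\[
|U_{t,s}(B+g)|\ge c\mu^{k-1}\quad\text{a.s. on }\{R_{s,t}\le1\}.
\]
\end{lemma}

\begin{proof}
Reparametrize $[s,t]$ by $[0,1]$. Then $(B+g)/\mu$ is the translate by $\gamma$ of a path of norm at most $1/\mu$. By (c), or by the explicit formula in the commuting case, $\mu^{-r}\Pi_r((B+g)|_{[s,t]})\to\Pi_r(\gamma)$ as $\mu\to\infty$. The convergence is uniform in $s,t$ and on the given event. So $\mu^{1-k}U_{t,s}(B+g)\to\Pi_{k-1}(\gamma)$ uniformly.
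\end{proof}

\section{The upper bound for the state equation}

We assume (H1) from now on. For $q\ge2$ and $n\ge1$, define
\[
M_n(q)=\sup_{0\le t_0<\dots<t_n\le T}\Big\|\prod_{i=1}^n|G_{t_i,t_{i-1}}|\Big\|_q .
\]

\begin{lemma}\label{prod}
For every $\ep\in(0,1/2]$,
\[
M_n(q)^2\le C_\ep^n\,(1+qn^{-2H})^{(k-1)n}\exp\Big(\frac{vT^{2H}}{1-\ep}\,qn^{1-2H}+Cq\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{Gb} and H\"older's inequality, the norm in the definition of $M_n(q)$ is at most $C^nP_1P_2$, where
\[
P_1=\sum_{\alpha_1,\dots,\alpha_n\in\cW}\big\|e^{\sum_i\alpha_i\cdot B_{t_{i-1},t_i}}\big\|_{q/(1-\ep)},\qquad
P_2=\Big\|\prod_i(1+R_{t_{i-1},t_i})^{k-1}\Big\|_{q/\ep}.
\]
By scaling, \eqref{EV} and \eqref{v}, each Gaussian exponent in $P_1$ has variance at most $T^{2H}(vn^{1-2H}+C)$. Hence
\[
P_1^2\le(\#\cW)^{2n}\exp\Big(\frac{qT^{2H}}{1-\ep}(vn^{1-2H}+C)\Big).
\]
Lemma \ref{dec} and (a) give $P_2\le C_\ep^n\prod_i(1+\sqrt q\,(t_i-t_{i-1})^H)^{k-1}$. The function $\ell\mapsto\log(1+\sqrt q\,\ell^H)$ is increasing and concave, so $P_2\le C_\ep^n(1+\sqrt q\,(T/n)^H)^{(k-1)n}$. The lemma follows.
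\end{proof}

\begin{lemma}\label{series}
Fix $a>0$ and let $\Sigma(q)=\sum_{n\ge1}(aq/n)^nM_n(q)^2$. Then $\Sigma(q)<\infty$ for all $q\ge2$. The quantity $\limsup_{q\to\infty}\log\Sigma(q)/\psi(q)$ is at most $2K$ in Case I, and it is less than $+\infty$ in Case II.
\end{lemma}

The proof is in the appendix. We state the upper bound for general coefficient processes, so that it also covers variational equations. Under (H2) it applies to \eqref{state} with $\varphi_t=L(1+|u_t|)$.

\begin{theorem}\label{upper}
Assume (H1) and fix $L>0$. There are constants $C_p<\infty$, $p\ge2$, with the following property. Let $X$ be continuous and adapted, with $X_0=x$ and $d(\Gamma_tX_t)=\Gamma_t(b_t\,dt+\sum_r\sigma^r_t\,dW^r_t)$. Suppose that $b,\sigma^r$ and $\varphi\ge0$ are progressively measurable and that $|b_t|+\sum_r|\sigma^r_t|\le L|X_t|+\varphi_t$. Then
\[
\big\|\sup_{t\le T}|X_t|\big\|_p\le C_p\Big(|x|+\Big(\int_0^T\|\varphi_t\|^2_{4p^2}\,dt\Big)^{1/2}\Big).
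\]
As $p\to\infty$, we have $\log C_p\le(K+o(1))\psi(p)$ in Case I and $\log C_p\le C\psi(p)$ in Case II.
\end{theorem}

\begin{proof}
Let $F$ be the factor multiplying $C_p$, which we may assume finite. For $2\le q\le2p$, put
\[
y(t)=\EE\big[|X_t|^q\,\big|\,\cG_0\big]^{2/q},\qquad z(t)=\EE\big[\varphi_t^q\,\big|\,\cG_0\big]^{2/q}.
\]
The variable $\kappa=\kappa_{0,T}$ is finite and $\cG_0$-measurable, and $\int_0^Tz\,dt<\infty$ a.s. The usual stopping and Gronwall argument, applied conditionally on $\cG_0$, shows that $\sup_ty(t)<\infty$ a.s.

We have
\[
X_t=G_{t,0}x+\int_0^tG_{t,s}b_s\,ds+\sum_r\int_0^tG_{t,s}\sigma_s^r\,dW^r_s .
\]
The BDG constant in $L^q$ for continuous martingales is $O(\sqrt q)$ \cite{CK}. The conditional BDG and Minkowski inequalities therefore give
\[
y(t)\le C|G_{t,0}|^2|x|^2+Cq\int_0^t|G_{t,s}|^2\big(y(s)+z(s)\big)ds .
\]
Since $y$ is bounded, we can iterate this inequality. We obtain
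\[
y(t)\le C|x|^2\cK(t,0)+Cq\int_0^t\cK(t,s)z(s)\,ds,
\]
where
\[
\cK(t,s)=\sum_{n\ge1}(Cq)^{n-1}\int_{s=t_0<t_1<\dots<t_n=t}\ \prod_{i=1}^n|G_{t_i,t_{i-1}}|^2\,dt_1\cdots dt_{n-1}.
\]
For a suitable $a$ in Lemma \ref{series}, Minkowski's inequality yields
\[
\|\cK(t,s)\|_{(q+2)/2}\le\sum_{n\ge1}\frac{(CqT)^{n-1}}{(n-1)!}M_n(q+2)^2\le\Sigma(q+2).
\]
Now $\frac1{q+2}+\frac1{q^2}\le\frac1q$ and $\|z(s)\|_{q^2/2}\le\|\varphi_s\|^2_{q^2}$. By H\"older's inequality,
\begin{equation}\label{fixedt}
\|X_t\|_q^2=\|y(t)\|_{q/2}\le Cq\,\Sigma(q+2)F^2,\qquad t\le T.
\end{equation}

It remains to bring in the supremum. We have $|X_t|\le|\kappa\Gamma_tX_t|$, and $\kappa\Gamma X$ is an It\^o process whose coefficients are bounded by $\kappa^2(L|X|+\varphi)$. Hence
\[
\big\|\sup_t|X_t|\big\|_p\le\|\kappa\|_p|x|+C\sqrt p\Big(\int_0^T\big\|\kappa^2(|X_s|+\varphi_s)\big\|_p^2\,ds\Big)^{1/2}.
\]
Let $\ep\in(0,1/2]$, and apply H\"older's inequality with the exponents $p/\ep$ and $q=p/(1-\ep)$. By \eqref{kappa} and \eqref{fixedt}, the right side is at most
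\[
Ce^{Cp/\ep}\Big(1+\Sigma\big(\tfrac p{1-\ep}+2\big)^{1/2}\Big)F .
\]
Let $C_p$ be the infimum over $\ep$ of the factor in front of $F$. The function $\psi$ is regularly varying, $p=o(\psi(p))$ in Case I, and $p\le\psi(p)$ in Case II. The bounds on $C_p$ now follow from Lemma \ref{series}. In Case I we let $p\to\infty$ and then $\ep\to0$.
\end{proof}

\section{The lower bound for a linear equation}

Let $W=(W^0,W^1)$, where $W^0$ has values in $\RR^d$ and $W^1$ in $\RR^{d\times d}$. All the entries are independent standard Brownian motions. In this section we study
\begin{equation}\label{Z}
dZ_t=\sum_jA_jZ_t\,dB^j_t+dW^0_t+(dW^1_t)Z_t,\qquad Z_0=0 .
\end{equation}

\subsection{An estimate for a fixed fractional path}
The next lemma shows that the products of norms in Section 4 are really attained. The Brownian term can turn the state, at each point of a partition, toward the direction that the fractional flow is about to expand most.

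\begin{lemma}\label{quenched}
Let $p\ge2$, $0=t_0<\dots<t_n=T$ and $0<\delta\le\min_i(t_i-t_{i-1})$. Write $G_i=G_{t_i,t_{i-1}}$ and $\kappa_i=\kappa_{t_{i-1},t_{i-1}+\delta}$. Then, almost surely,
\[
\EE\big[|Z_T|^p\,\big|\,B\big]^{1/p}\ge\Big(\frac{\sqrt{p\delta}}e\Big)^n\prod_{i=1}^n\frac{|G_i|}{\kappa_i^2}.
\]
\end{lemma}

\begin{proof}
Fix the path of $B$. Then $\Gamma Z$ solves a linear It\^o equation with bounded deterministic coefficients. Let $w^0,w^1$ be bounded deterministic functions with values in $\RR^d$ and $\RR^{d\times d}$. Under the Girsanov measure that gives $W^0,W^1$ the drifts $w^0,w^1$, the mean $z_t$ of $Z_t$ satisfies $z_0=0$ and
\[
z_t=G_{t,s}z_s+\int_s^tG_{t,r}\big(w^0_r+w^1_rz_r\big)dr,\qquad s\le t.
\]
H\"older's inequality gives
\begin{equation}\label{Stransf}
|z_T|\le\EE\big[|Z_T|^p\,\big|\,B\big]^{1/p}\exp\Big(\frac1{2(p-1)}\int_0^T\big(|w^0_r|^2+|w^1_r|_{\rm HS}^2\big)dr\Big),
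\end{equation}
where HS denotes the Hilbert--Schmidt norm.

We choose the drifts successively on the windows $[t_{i-1},t_{i-1}+\delta)$ and set them to zero elsewhere. Let $\mu_i=\sqrt{p\delta}/\kappa_i^2$, and let $a_i$ be a unit vector with $|G_ia_i|=|G_i|$. On the first window take $w^1=0$ and $w^0_r=\mu_1\delta^{-1}G_{r,0}a_1$. Then $|z_{t_1}|=\mu_1|G_1|$.

For $i\ge2$, put $s=t_{i-1}$ and $E=a_iz_s^\top/|z_s|$. On the $i$th window take
\[
w^0=0,\qquad w^1_r=\pm\mu_i\delta^{-1}G_{r,s}EG_{r,s}^{-1}.
\]
Then $y_r=G_{r,s}^{-1}z_r$ solves $\dot y=\pm\mu_i\delta^{-1}Ey$ on the window, so $z_{t_i}=G_ie^{\pm\mu_iE}z_s$. We have $E^2=\theta E$ for a real number $\theta$. Thus
\[
e^{\mu_iE}-e^{-\mu_iE}=2\,\frac{\sinh(\mu_i\theta)}{\theta}\,E .
\]
The quotient is at least $\mu_i$, and it is read as $\mu_i$ if $\theta=0$. Since $|G_iEz_s|=|G_i||z_s|$, one of the two signs gives $|z_{t_i}|\ge\mu_i|G_i||z_s|$. We choose that sign.

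In this way $|z_T|\ge\prod_i\mu_i|G_i|$. The matrix $w^1_r$ has rank at most one, so the $i$th window contributes at most $\mu_i^2\kappa_i^4/\delta=p$ to the integral in \eqref{Stransf}. The exponential factor there is therefore at most $e^n$.
\end{proof}

\subsection{The case of several real weights}
We use the following elementary identity, valid for $w,c>0$ and $p>1$, with $\psi$ as in Case I:
\begin{equation}\label{max}
\max_{y>0}\Big\{wp\,y^{1-2H}-c\,\frac{1-2H}{2H}\,y\log p\Big\}=c\Big(\frac{2Hw}c\Big)^{\frac1{2H}}\psi(p).
\end{equation}
The maximum is attained at $y=(2Hwp/(c\log p))^{1/(2H)}$.

\begin{proposition}\label{lowI}
In Case I, $\liminf_{p\to\infty}\log\|Z_T\|_p/\psi(p)\ge K$.
\end{proposition}

\begin{proof}
Fix $\ep\in(0,1/2)$. Choose $n_0$ and $f_0\in\cS_{n_0}$ with $\cE(f_0)\ge(1-\ep)vn_0^{1-2H}$. For $n=ln_0$, let $f\in\cS_n$ consist of $l$ consecutive copies of $f_0$, each compressed to length $1/l$. Keeping only the $l$ diagonal squares in the integral, we get
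\[
\cE(f)\ge l^{1-2H}\cE(f_0)\ge(1-\ep)vn^{1-2H}.
\]
Let $(t_i)$ be the partition of $f$, dilated to $[0,T]$. Its steps have length at least $c_\ep/n$.

Put $w=(1-\ep)^2vT^{2H}$ and $\delta=p^{-1/(2H)}$. Choose $l$ so that $n\sim(2Hwp/\log p)^{1/(2H)}$. Then $n\delta\to0$, so Lemma \ref{quenched} applies for large $p$.

In the lower bound of \eqref{Gb}, take for $\alpha$ the value of $f$ on the $i$th step. With \eqref{EV}, this gives
\[
\Big\|\prod_i|G_i|\Big\|_{(1-\ep)p}\ge\exp\Big(\frac{(1-\ep)p}2\,T^{2H}\cE(f)\Big)\ge\exp\Big(\frac12wpn^{1-2H}\Big).
\]
Since $p\delta^{2H}=1$, Lemma \ref{dec} and \eqref{kappa} give $\|\prod_i\kappa_i^2\|_{p/\ep}\le C_\ep^n$. By H\"older's inequality,
\[
\Big\|\prod_i|G_i|\Big\|_{(1-\ep)p}\le C_\ep^n\,\Big\|\prod_i|G_i|\kappa_i^{-2}\Big\|_p .
\]
Combining these bounds with Lemma \ref{quenched}, we obtain
\[
2\log\|Z_T\|_p\ge wpn^{1-2H}-\frac{1-2H}{2H}\,n\log p-C_\ep n .
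\]
We have $n=o(\psi(p))$. By \eqref{max} with $c=1$, the right side is asymptotic to $(2Hw)^{1/(2H)}\psi(p)$. Let $\ep\to0$.
\end{proof}

\subsection{The case of one real weight}

\begin{proposition}\label{lowII}
In Case II, $\liminf_{p\to\infty}\log\|Z_T\|_p/\psi(p)>0$.
\end{proposition}

\begin{proof}
We first construct a $2$-periodic Lipschitz path $\gamma:\RR\to\RR^m$ with $\gamma(0)=0$ such that, for every integer $i$,
\begin{equation}\label{loop}
\gamma\text{ is constant on }[i,i+\tfrac12],\qquad\Pi_{k-1}(\gamma|_{[i,i+1]})\ne0 .
\end{equation}
If $k=1$, take $\gamma=0$. Otherwise put $r=k-1$ and choose indices with $N_{j_r}\cdots N_{j_1}\ne0$. For $a\in\RR^{2r}$, let $\gamma_a$ be the polygonal path from $0$ with successive increments
\[
a_1\mathbf e_{j_1},\ \dots,\ a_r\mathbf e_{j_r},\ a_{r+1}\mathbf e_{j_r},\ \dots,\ a_{2r}\mathbf e_{j_1},
\]
where $(\mathbf e_j)$ is the standard basis. Let $\gamma_a^-$ be its time reversal.

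Both $\Pi_r(\gamma_a)$ and $\Pi_r(\gamma_a^-)$ are polynomials in $a$. The coefficient of $a_1\cdots a_r$ in the first is $N_{j_r}\cdots N_{j_1}$. The coefficient of $a_{r+1}\cdots a_{2r}$ in the second is $(-1)^rN_{j_r}\cdots N_{j_1}$. So there is an $a$ at which neither vanishes. Let $\gamma$ follow $\gamma_a$ on $[\frac12,1]$ and $\gamma_a^-$ on $[\frac32,2]$, and rest in between. Then \eqref{loop} holds.

Write $\cW=\{\alpha\}$ and $\beta=1+2H(k-1)$, so that $\psi(p)=p^{k/\beta}$. Let $\Theta$ be a large constant. The constants $c,C$ below do not depend on it. Take an even integer $n\sim\psi(p)/\Theta$, and put
\[
\ell=T/n,\quad t_i=i\ell,\quad\delta=\ell/2,\quad\mu=\sqrt p\,\ell^H,\quad g(t)=\mu\gamma(t/\ell).
\]
Then $g(0)=g(T)=0$. Also $\mu\to\infty$, since $\mu^2$ is of order $p^{(1-2H)/\beta}$. Moreover
\begin{equation}\label{energy}
\|g\|_{L^2}^{1-2H}\|\dot g\|_{L^2}^{1+2H}\le C\mu^2\ell^{-1-2H}\le Cpn .
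\end{equation}

By (a), the event
\[
\Omega_n=\{\alpha\cdot B_T\ge0\}\cap\{R_{t_{i-1},t_i}\le1\text{ for all }i\}
\]
has probability at least $\frac12-Cn\exp(-c\ell^{-2H})$. This exceeds $\frac13$ for large $p$.

Consider the functional $F=\prod_i|G_i|\kappa_i^{-2}$ at the path $B+g$, on the event $\Omega_n$. The path $g$ is constant on the windows, so $\kappa_i(B+g)=\kappa_i(B)\le C$. The matrices $e^{\alpha\cdot y}\exp(-\sum_jS_jy_j)$ are bounded uniformly in $y\in\RR^m$. By \eqref{G} and Lemma \ref{shift}, it follows that for large $p$
\[
|G_i(B+g)|\ge c\mu^{k-1}\exp\big(\alpha\cdot(B+g)_{t_{i-1},t_i}\big).
\]
The product of the exponentials is $e^{\alpha\cdot B_T}\ge1$. Hence $\EE F(B+g)\ge\frac13(c\mu^{k-1})^n$.

Lemma \ref{cm}, the bound \eqref{energy} and Lemma \ref{quenched} now give
\[
\|Z_T\|_p\ge\tfrac13\big(c\sqrt{p\ell}\,\mu^{k-1}\big)^n=\tfrac13\big(c\sqrt{p^k\ell^\beta}\big)^n .
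\]
Finally, $p^k\ell^\beta\to(T\Theta)^\beta$. Choose $\Theta$ with $c(T\Theta)^{\beta/2}>e$. Then $\|Z_T\|_p\ge e^n/3$ for large $p$.
\end{proof}

\section{The optimal moments for the partially observed system}

\subsection{The main theorem}
Consider the following instance of \eqref{state}, with control $u=(u^0,u^1)\in\RR^d\times\RR^d$:
\begin{equation}\label{ex}
dX_t=\sum_jA_jX_t\,dB^j_t+u^0_t\,dt+dW^0_t+(dW^1_t)(X_t+u^1_t),\qquad X_0=x .
\end{equation}
It satisfies (H2). The observation is \eqref{obs}. Put
\[
\vartheta_t=D(t)^{-1}h(t,X_t,u_t),\qquad\bar W_t=\tilde W_t+\int_0^t\vartheta_s\,ds .
\]
We call a progressively measurable $u$ with $\int_0^T|u_t|^2dt<\infty$ a.s. \emph{admissible} if it is adapted to the completion of $\sigma(\tilde B)\vee\sigma(\bar W_s,s\le t)$. By \eqref{transf}, $\Lambda_t\xi_t=\int_0^t\Lambda D\,d\bar W$. So this class contains the controls adapted to $\xi$ and those adapted to $\Lambda\xi$, both of which are used in \cite{ZH}. Let
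\[
V_p=\inf\{\|X_T\|_p:\ u\text{ admissible}\}.
\]

\begin{theorem}\label{main}
Assume (H1) and (H3). For the system \eqref{ex}, as $p\to\infty$,
\[
\log V_p\sim\frac T2\,(2Hv)^{\frac1{2H}}\,p^{\frac1{2H}}(\log p)^{1-\frac1{2H}}\quad\text{in Case I},
\]
and
\[
\log V_p\asymp p^{\frac k{1+2H(k-1)}}\quad\text{in Case II}.
\]
In contrast, the state feedback $u^0=0$, $u^1=-X$ gives $\log\|X_T\|_p\le Cp$.
\end{theorem}

\begin{proof}
The upper bounds on $V_p$ follow from Theorem \ref{upper} with $u=0$.

For the lower bounds, let $u$ be admissible. Define $d\bar\PP=\rho\,d\PP$, where
\[
\rho=\exp\Big(-\int_0^T\vartheta_t\cdot d\tilde W_t-\frac12\int_0^T|\vartheta_t|^2dt\Big).
\]
Since $\vartheta$ is bounded, $\|\rho\|_{1/\ep}\le C_\ep$ uniformly in $u$. Under $\bar\PP$ the process $(W,\bar W)$ is a $(\cG_t)$-Brownian motion, and $\bar\PP=\PP$ on $\cG_0$. Thus $B,\tilde B,W^0,W^1,\bar W$ are independent under $\bar\PP$, and the solution $Z$ of \eqref{Z} has the same law under both measures.

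The process $X'=X-Z$ solves \eqref{ex} without the term $dW^0$. Since $u$ is admissible, $X'$ is a function of $(B,\tilde B,W^1,\bar W)$. Replacing $W^0$ by $-W^0$ changes $Z$ into $-Z$. Hence $X'+Z$ and $X'-Z$ have the same law under $\bar\PP$. Take $\ep\in(0,1/2)$ and $q=(1-\ep)p$. The triangle inequality and H\"older's inequality give
\[
\|Z_T\|_q\le\|X_T\|_{L^q(\bar\PP)}\le\|\rho\|_{1/\ep}^{1/q}\,\|X_T\|_p .
\]
So $V_p\ge c_\ep\|Z_T\|_{(1-\ep)p}$. Apply Propositions \ref{lowI} and \ref{lowII}, and let $\ep\to0$ in Case I.

Under the state feedback, $X_T=G_{T,0}x+\int_0^TG_{T,s}\,dW^0_s$. Since $|G_{T,s}|\le\kappa_{0,T}^2$, the bound \eqref{kappa} gives $\|X_T\|_p\le C\sqrt p\,\|\kappa_{0,T}^2\|_p\le e^{Cp}$.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 6.7]{ZH} bounds the Lipschitz constants of the transformed coefficients by a constant. That bound involves $|\Gamma_t||\Gamma_t^{-1}|$, and in general it must depend on the fractional path. Indeed, a deterministic bound would give $\log\|X_T\|_p=O(p)$ for \eqref{ex} with $u=0$. By Theorem \ref{main}, this is false except in Case II with $k=1$. The simplest examples have $m=1$ and
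\[
A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\qquad\text{or}\qquad A_1=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
The first is in Case I with $v=4\eta_H$. The second is in Case II with $\psi(p)=p^{2/(1+2H)}$.
\end{remark}

\subsection{The tails of the state}

\begin{corollary}\label{tails}
Assume (H1) and (H3), and let $X$ solve \eqref{ex} with a bounded admissible control. As $y\to\infty$,
\[
-\log\PP(\log|X_T|>y)\sim\frac{(2/T)^{2H}}{(1+2H)^{1+2H}\,v}\ y^{1+2H}(\log y)^{1-2H}\quad\text{in Case I},
\]
and $-\log\PP(\log|X_T|>y)\asymp y^{1+2H+(1-2H)/k}$ in Case II.
\end{corollary}

\begin{proof}
By Theorems \ref{upper} and \ref{main}, $\log\|X_T\|_p$ has the asymptotics stated for $\log V_p$.

In Case I, put $\chi=\log^+|X_T|$ and $p(y)=y^{2H}(\log y)^{1-2H}$. For $\theta>0$ we have $\psi(\theta p(y))\sim(2H)^{1-1/(2H)}\theta^{1/(2H)}y$. Hence
\[
\frac1{y\,p(y)}\log\EE e^{\theta p(y)\chi}\longrightarrow HTv^{\frac1{2H}}(\theta^+)^{1+\frac1{2H}}.
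\]
This also holds for $\theta\le0$, because $0\le\chi<\infty$ a.s. The limit is finite and differentiable on $\RR$. By the G\"artner--Ellis theorem, $\chi/y$ satisfies a large deviation principle with speed $yp(y)$, whose rate function is the Legendre transform of the limit. This function is continuous and increasing on $[0,\infty)$, and its value at $1$ is the stated constant.

In Case II we use the Markov and Paley--Zygmund inequalities. For large $p$ they give
\[
\PP\big(|X_T|>\|X_T\|_p^2\big)\le e^{-cp\psi(p)}
\]
and
\[
\PP\big(|X_T|>\tfrac12\|X_T\|_p\big)\ge\frac{\|X_T\|_p^{2p}}{2\|X_T\|_{2p}^{2p}}\ge e^{-Cp\psi(p)}.
\]
Take $\psi(p)$ to be a small multiple of $y$ in the first bound and a large multiple in the second. In both cases $p\psi(p)\asymp y^{1+2H+(1-2H)/k}$.
\end{proof}

\subsection{The first order variation}
Assume now that $b$ and $\sigma_r$ are $C^1$ in $x$. Let $\bar u,u$ be controls with $\sup_t(\|\bar u_t\|_q+\|u_t\|_q)<\infty$ for all $q$, and let $\bar X$ be the state for $\bar u$. Replacing $\bar u$ by $u$ on $[\tau,\tau+\ep]$ leads to the equation
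\[
dX^1_t=\sum_jA_jX^1_t\,dB^j_t+\bar b_x(t)X^1_t\,dt+\sum_r\big(\bar\sigma_{r,x}(t)X^1_t+\delta\sigma_r(t)1_{[\tau,\tau+\ep]}(t)\big)dW^r_t,
\]
with $X^1_0=0$. Here the derivatives are evaluated at $(t,\bar X_t,\bar u_t)$, and $\delta\sigma_r(t)=\sigma_r(t,\bar X_t,u_t)-\sigma_r(t,\bar X_t,\bar u_t)$. The process $\Gamma X^1$ is the variation $Y^1$ that \cite[Lemma 7.5]{ZH} estimates for a frozen fractional path.

\begin{corollary}\label{variation}
Under (H1), (H2) and the assumptions above, for every $p\ge2$ there is a constant $c_p<\infty$ such that
\begin{equation}\label{spike}
\big\|\sup_{t\le T}|X^1_t|\big\|_p\le c_p\sqrt\ep\qquad(0<\tau<\tau+\ep\le T).
\end{equation}
If the $\sigma_r$ are bounded, one can take $\log c_p\le(K+o(1))\psi(p)$ in Case I and $\log c_p\le C\psi(p)$ in Case II.

For every family satisfying (H1), there is a problem with bounded smooth coefficients, quadratic cost and optimal $\bar u$ in which necessarily $\log c_p\ge(K-o(1))\psi(p)$, respectively $\log c_p\ge c\psi(p)$, for large $p$. This remains so if \eqref{spike} is required only for sufficiently small $\ep$.
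\end{corollary}

\begin{proof}
Theorem \ref{upper}, applied to $\bar X$, shows that $\sup_t\|\delta\sigma_r(t)\|_q<\infty$ for all $q$. Applying it again to $X^1$, with $\varphi=\sum_r|\delta\sigma_r|1_{[\tau,\tau+\ep]}$, gives the upper bounds.

For the lower bounds take $x=0$, $b=0$, $h=0$, the control set $\{0,1\}$ and the cost $\EE|X_T|^2$. Let the Brownian term be $u_t\,dW^0_t+(dW^1_t)\sin X_t$, with the sine taken coordinatewise. Then $\bar u=0$ is optimal and $\bar X=0$. For $u=1$, the process $X^1$ solves \eqref{Z} from time $\tau$ on, with $dW^0$ present only on $[\tau,\tau+\ep]$.

The proof of Lemma \ref{quenched} uses $W^0$ only on the first window. For $\ep\le\delta\le1$, shorten that window to length $\ep$ and take $\mu_1=\sqrt{p\ep}/\kappa_1^2$. This multiplies the bound of the lemma by $\sqrt{\ep/\delta}\ge\sqrt\ep$. The proofs of Propositions \ref{lowI} and \ref{lowII} therefore apply to $\liminf_{\ep\to0}\ep^{-1/2}\|X^1_T\|_p$, with the horizon $T-\tau$. In Case I we finish by letting $\tau\to0$.
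\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{switch}]
Let $c_H^{-1}=\int_0^\infty(1-e^{-\theta})\theta^{-1-2H}d\theta$. For $-1<s<0$, the classical Mellin transform of $\tanh$ reads
\[
\int_0^\infty\tanh(\theta/2)\,\theta^{s-1}d\theta=2(1-2^{1-s})\zeta(s)\int_0^\infty(1-e^{-\theta})\theta^{s-1}d\theta .
\]
Hence
\begin{equation}\label{eta}
\eta_H=\frac{c_H}2\int_0^\infty\tanh(\theta/2)\,\theta^{-1-2H}d\theta .
\end{equation}

Let $f$ be a compactly supported step function with jumps $J_i\in\RR^m$ at the points $t_i$. Then $\sum_iJ_i=0$ and $\Var B(f)=-\frac12\sum_{i,l}J_i\cdot J_l|t_i-t_l|^{2H}$. It follows that
\begin{equation}\label{lap}
\Var B(f)=\frac{c_H}2\int_0^\infty Q_\theta(f)\,\theta^{-1-2H}d\theta,
\end{equation}
where
\[
Q_\theta(f)=\sum_{i,l}J_i\cdot J_l\,e^{-\theta|t_i-t_l|}=\frac1{2\pi}\int_\RR\frac{2\theta\omega^2}{\theta^2+\omega^2}|\hat f(\omega)|^2d\omega\ge0 .
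\]

\emph{Upper bound.} We have $\min_z(|a-z|^2+\theta^{-2}\omega^2|z|^2)=\omega^2|a|^2/(\theta^2+\omega^2)$. By Plancherel's theorem, every $g\in H^1(\RR;\RR^m)$ satisfies
\[
Q_\theta(f)\le2\theta\int_\RR\big(|f-g|^2+\theta^{-2}|g'|^2\big)dt .
\]
Suppose that $f$ is supported in $[0,1]$ and equals $a_i$ on the $i$th of $n$ intervals, which has length $\ell_i$ and midpoint $s_i$. On that interval take
\[
g(t)=a_i\Big(1-\frac{\cosh(\theta(t-s_i))}{\cosh(\theta\ell_i/2)}\Big),
\]
and put $g=0$ outside $[0,1]$. This function vanishes at the division points, so it belongs to $H^1$. The $i$th interval contributes $2\theta^{-1}|a_i|^2\tanh(\theta\ell_i/2)$ to the integral. Therefore $Q_\theta(f)\le4\sum_i|a_i|^2\tanh(\theta\ell_i/2)$. By \eqref{eta}, \eqref{lap} and concavity,
\[
\Var B(f)\le4\eta_H\sum_i|a_i|^2\ell_i^{2H}\le4\eta_H\,n^{1-2H}\max_i|a_i|^2 .
\]
The energy $\cE$ does not change when a constant is subtracted from $f$ on $[0,1]$. Subtracting the center of the smallest ball containing $\cW$ and using \eqref{EV}, we get $v\le4\eta_H(\rad\cW)^2$.

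\emph{Lower bound.} Take $\alpha,\alpha'\in\cW$ at distance $\Delta=\diam\cW$. Let $f_n\in\cS_n$ alternate between them on $n$ equal intervals. Put $\tilde f_n(t)=f_n(t/n)-(\alpha+\alpha')/2$ on $[0,n]$, and $\tilde f_n=0$ elsewhere. The jumps of $\tilde f_n$ at $1,\dots,n-1$ are alternately $\pm(\alpha-\alpha')$. So, for each $\theta>0$,
\[
\frac1nQ_\theta(\tilde f_n)\longrightarrow\Delta^2\sum_{l\in\mathbb Z}(-e^{-\theta})^{|l|}=\Delta^2\tanh(\theta/2).
\]
Fatou's lemma gives $\liminf_nn^{-1}\Var B(\tilde f_n)\ge\eta_H\Delta^2$. By scaling and \eqref{EV},
\[
n^{2H-1}\cE(f_n)\ge n^{-1}\Var B(\tilde f_n)-n^{2H-1}\Delta^2/4 .
\]
Hence $v\ge\eta_H\Delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{series}]
Fix $\ep\in(0,1/2]$ and put $w=\ep+vT^{2H}/(1-\ep)$. We have $(1+y)^{k-1}\le C_\ep e^{\ep y}$ for $y\ge0$. So Lemma \ref{prod} gives
\[
\Sigma(q)\le e^{Cq}\sum_{n\ge1}\Big(\frac{C_\ep q}n\Big)^n\exp\big(wqn^{1-2H}\big)<\infty .
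\]

In Case I, split this sum at $n_0=q^{1/(2H)}(\log q)^{-1/H}$. Since $n^n\ge n!$, the terms with $n\le n_0$ add up to at most
\[
\exp\big(C_\ep q+wqn_0^{1-2H}\big)=\exp\big(o(\psi(q))\big).
\]
For $n>n_0$ and large $q$,
\[
\log\frac n{C_\ep q}\ge1+(1-\ep)\frac{1-2H}{2H}\log q .
\]
By \eqref{max} with $c=1-\ep$, the $n$th term is then at most
\[
e^{-n}\exp\Big((1-\ep)\Big(\frac{2Hw}{1-\ep}\Big)^{\frac1{2H}}\psi(q)\Big).
\]
Sum over $n$, let $q\to\infty$, and then let $\ep\to0$. The resulting constant is $T(2Hv)^{1/(2H)}=2K$.

In Case II we have $v=0$. With $\beta=1+2H(k-1)\in[1,k]$, Lemma \ref{prod} gives
\[
\Sigma(q)\le e^{Cq}\sum_{n\ge1}\Big[\Big(\frac{Cq}n\Big)^n+\Big(\frac{Cq^k}{n^\beta}\Big)^n\Big].
\]
For $z>0$ we have $\sum_n(z/n)^{\beta n}\le(\sum_nz^n/n!)^\beta\le e^{\beta z}$. Taking $z=(Cq^k)^{1/\beta}$, we conclude that $\log\Sigma(q)\le C(q+q^{k/\beta})\le C\psi(q)$.
\end{proof}

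\end{document}
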